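# The Exact Information Loss in Reducing Conditional Independence to Mutual Independence, with Applications to Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Li and Zhang test conditional independence of random vectors by converting it into mutual independence of three Rosenblatt transforms. We ask what remains of this equivalence for stationary time series, where the chain of conditional distributions has no first link. Each transform is still a sequence of independent uniform variables, but the equivalence can fail even when every conditional distribution is known. We determine the loss exactly. (a) The largest conditional mutual information rate compatible with mutually independent transforms is a sum of three entropies, one for each series, including the conditioning one. (b) For smooth autoregressions, each entropy is the sum of the positive Lyapunov exponents. (c) For vector-valued series, one order of the coordinates can lose nothing while another loses arbitrarily much. (d) Discrete series of finite entropy lose nothing. (e) Under a Lipschitz condition, the loss for continuous series disappears if the fractional part is transformed before the integer part.

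*Key words: Conditional independence, entropy, mutual independence, prewhitening, Rosenblatt transformation.*

## 1 Introduction

Conditional independence is much easier to calibrate once the conditional distributions have been removed from the data. Cai, Li and Zhang (2021, Theorem 5) remove them with the transformation of Rosenblatt (1952). Each coordinate of $\mathbf x$ is replaced by its conditional distribution function given $\mathbf z$ and the earlier coordinates, and $\mathbf y$ and $\mathbf z$ are treated likewise. Then $\mathbf x\perp\mathbf y\mid\mathbf z$ exactly when the three resulting vectors are mutually independent. Patra, Sen and Székely (2016) gave an earlier form of this equivalence. It holds in every finite dimension and for every order of the coordinates.

For time series, the corresponding device is to compare innovations instead of observations. Haugh (1976) and Hong (1996) used cross-correlations of residuals. Duchesne, Ghoudi and Rémillard (2012) used empirical processes, Wang, Li and Zhu (2018) used kernels, and Ghoudi, Nasri and Rémillard (2024) used randomized probability integral transforms. Independence of the innovations implies independence of the series when each series is a function of its innovations; see, for instance, Yao and Zhou (2026, Proposition F.3). Such a representation holds for contractive models (Diaconis and Freedman, 1999). Whether it holds more widely is a problem that goes back to Rosenblatt (1959). Doukhan and Truquet (2026) showed that an ergodic autoregression need not forget its initial value when its innovations are held fixed, and connected this with a positive Lyapunov exponent. To our knowledge, nobody has asked how much conditional dependence the transformation can then erase.

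In this paper we answer that question. Let $X=(X_t)_{t\in\mathbb Z}$, $Y$ and $Z$ be jointly stationary, and consider
$$H_0: X\perp Y\mid Z\qquad\text{versus}\qquad H_1:\ H_0\text{ fails},$$
where each letter denotes a whole path. The transforms of Cai, Li and Zhang become
$$U_t=F(X_t\mid X_{<t},Z),\qquad V_t=F(Y_t\mid Y_{<t},Z),\qquad W_t=F(Z_t\mid Z_{<t}),\tag{1}$$
where $F$ denotes the relevant conditional distribution function.

Our findings are as follows. (a) Fix the laws of $(X,Z)$ and $(Y,Z)$. Writing $\bar I$ and $\bar H$ for information and entropy rates,
$$\max\{\bar I(X;Y\mid Z): U,V,W\text{ mutually independent}\}=\bar H(X\mid U,Z)+\bar H(Y\mid V,Z)+\bar H(Z\mid W).$$
This requires no Markov, moment or smoothness assumption. It yields a necessary and sufficient condition for the equivalence, strictly weaker than representability by innovations. (b) The three terms can be computed from Lyapunov exponents. (c) They depend on the order of the coordinates. (d) They vanish for discrete data. (e) They also vanish for a simple modification of (1) that uses the same conditional densities.

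Several ideas come from ergodic theory. The entropy calculus is that of Pinsker (1964) and Rokhlin (1967). A factor such that independence from it forces independence from the whole process defines a *confined extension* (Benzoni, 2023). For one transformed series and no conditioning, the qualitative link between this property and zero entropy follows from classical arguments (Berg, 1969; Thouvenot, 1975), and we do not claim it. Finding (b) is a formula of the type of Pesin (1977). Versions for random maps are due to Ledrappier and Young (1988), Liu (1999) and Biskamp (2012). They require compactness or invertibility, which our models lack, so we give a direct proof. The main new results are the exact three-term formula, the dependence on the order, and the lossless transformation.

Section 2 gives a counterexample, the exact formula and its evaluation. Section 3 treats multivariate and discrete data and constructs the lossless transformation. Section 4 contains examples and a consequence for causal discovery. Section 5 discusses limitations, and all proofs are in Section 6.

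## 2 Methodology

In this section the series are real-valued and jointly strictly stationary. We write $A_{s:t}=(A_s,\dots,A_t)$, $\theta$ for the shift, and $\{x\}$ for the fractional part. A *uniform noise* is a sequence of independent $U(0,1)$ variables. The laws of $(X,Z)$ and $(Y,Z)$ are called the *margins*. They determine the maps in (1), which we regard as known.

*Condition 1.* The conditional distribution functions in (1) are almost surely continuous.

Consider the following stationary Markov chain, where $\varepsilon_t,\eta_t$ are independent $N(0,\sigma^2)$ variables and $Z$ is an independent uniform noise.

M1: $\quad X_t=\{2X_{t-1}\}+\varepsilon_t,\qquad Y_t=B_t+\eta_t,\qquad B_t=\lfloor 2\{X_t\}\rfloor .$

**Proposition 1.** *Under Condition 1, $U,V,W$ are uniform noises with $U\perp Z$ and $V\perp Z$, and $H_0$ implies that they are mutually independent. The converse is false. In M1, $U,V,W$ are mutually independent for every $\sigma>0$, while $\mathrm{corr}(X_t,Y_t)\to\sqrt3/2$ as $\sigma\to0$.*

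The chain M1 has a bounded positive transition density and satisfies Doeblin's condition. It does not contradict the finite-dimensional theorem. On a segment that starts at time 0, the dependence is carried by ever finer digits of $X_0$. Once the first coordinate is dropped, none of it remains.

### 2.1 The information loss

A *coding* of a stationary process $A$ is a process $a_t=\psi(\theta^tA)$ with countably many values and finite Shannon entropy $H(a_0)$. For jointly stationary $A,B,C$, put $\bar H(a\mid C)=H(a_0\mid a_{<0},C)$ and
$$\bar H(A\mid C)=\sup_a\bar H(a\mid C),\qquad \bar I(A;B\mid C)=\sup_a\{\bar H(a\mid C)-\bar H(a\mid B,C)\},$$
with suprema over the codings of $A$. These are the conditional entropy rate and the conditional mutual information rate. Define
$$\Delta_X=\bar H(X\mid U,Z),\quad \Delta_Y=\bar H(Y\mid V,Z),\quad \Delta_Z=\bar H(Z\mid W),\quad \Delta=\Delta_X+\Delta_Y+\Delta_Z .$$
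These numbers lie in $[0,\infty]$ and depend only on the margins.

*Condition 2.* Up to null sets, $\bigcap_m\sigma(X_{\le -m},Z)=\sigma(Z)$.

Condition 2 excludes components of $X$, such as a random phase, that are fixed in the remote past and not explained by $Z$.

**Theorem 1.** *Fix margins that satisfy Condition 1.*

*(1) Every stationary law with these margins satisfies*
$$\bar I(U;V\mid W)\le\bar I(X;Y\mid Z)\le\bar I(U;V\mid W)+\Delta .$$

*(2) There is a stationary law with these margins under which $U,V,W$ are mutually independent and $\bar I(X;Y\mid Z)=\Delta$.*

*(3) Suppose also Condition 2. Then $H_0$ is equivalent to mutual independence of $U,V,W$, over all stationary laws with these margins, if and only if $\Delta=0$.*

In the extremal law, the randomness of $X$ that $U$ misses is supplied by $V$, and the randomness of $Y$ that $V$ misses is supplied by $U$. The randomness of $Z$ that $W$ misses is supplied by $U$ and $V$ together, although neither alone says anything about $Z$.

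The theorem settles when the test of Cai, Li and Zhang carries over to time series. Let $\rho_m$ be their multivariate index computed from $(U_{1:m},V_{1:m},W_{1:m})$. It is the mean of a continuous kernel, bounded uniformly in $m$, at two independent copies. It is nonnegative and vanishes exactly when the three windows are mutually independent. Let $\hat\rho_m$ be the corresponding $V$-statistic over the $n-m+1$ windows of a sample of length $n$. Reject when $\hat\rho=\sum_{m\le n}2^{-m}\hat\rho_m$ exceeds its upper $\alpha$ quantile under three independent uniform noises. This test has level $\alpha$ for every $n$.

**Corollary 1.** *Suppose that the margins are ergodic and satisfy Conditions 1 and 2. If $\Delta=0$, the test is consistent against every ergodic alternative with these margins. If $\Delta>0$, there is such an alternative under which every test computed from $U,V,W$ rejects with the same probability as under $H_0$, at every sample size.*

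### 2.2 Smooth autoregressions

We next compute $\Delta_X$. The result applies equally to $\Delta_Y$, and to $\Delta_Z$ after deleting the conditioning series.

*Condition 3.* The process $(X,Z)$ is ergodic, and $E|X_0|^\gamma<\infty$ for some $\gamma\in(0,1]$. For some $k$,
$$F(x\mid X_{<t},Z)=\Phi(x,X_{t-1},\dots,X_{t-k};\theta^tZ).$$
The gradient of $\Phi(\cdot\,;z)$ on $\mathbb R^{k+1}$ is bounded and Hölder continuous of some order $\beta\in(0,1]$, uniformly in $z$.

Let $\partial_0\Phi_t,\dots,\partial_k\Phi_t$ be the partial derivatives at $(X_t,\dots,X_{t-k})$. Thus $f_t=\partial_0\Phi_t$ is the conditional density at $X_t$. An infinitesimal perturbation $(v_t)$ of $X$ leaves $U$ unchanged when
$$v_t=-f_t^{-1}\sum_{j=1}^k\partial_j\Phi_t\,v_{t-j}.\tag{2}$$
Let $A_t$ be the companion matrix of (2). Its Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_k\ge-\infty$ are the almost sure limits of $n^{-1}$ times the logarithms of the singular values of $A_n\cdots A_1$.

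**Theorem 2.** *Under Condition 3, $\Delta_X=\sum_{i=1}^k\max(\lambda_i,0)$.*

For three such series satisfying Condition 2, the equivalence therefore holds exactly when none has a positive exponent. A zero exponent is harmless. For $X_t=m(X_{t-1},Z_t)+\varepsilon_t$, with errors independent of $Z$ and of the past, the only exponent is $E\log|\partial_xm(X_0,Z_1)|$.

## 3 Extensions

### 3.1 Multivariate continuous data

Let $X_t\in\mathbb R^p$, $Y_t\in\mathbb R^q$ and $Z_t\in\mathbb R^r$. Fix an order of the coordinates, and in (1) condition also on the earlier coordinates at time $t$. In Condition 3, $\Phi$ now takes values in $[0,1]^p$. In (2), $f_t^{-1}$ is replaced by the inverse of the matrix $\partial_0\Phi_t$, so there are $kp$ exponents.

**Theorem 3.** *Theorems 1 and 2 hold for vector-valued series. For every $M$ there is a bivariate Markov chain satisfying Conditions 1–3 that has $\Delta_X=0$ for one order of its coordinates and $\Delta_X>M$ for the other.*

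A choice that is irrelevant to the equivalence for vectors can thus decide it for series.

### 3.2 Discrete data

Let $a$ be integer-valued, with conditional distribution function $F$ given a $\sigma$-field $\mathcal F$. Let $\xi$ be an independent $U(0,1)$ variable. The transform of Brockwell (2007), used by Cai, Li and Zhang for discrete data, is
$$R=(1-\xi)F(a-1)+\xi F(a).\tag{3}$$
It is uniform given $\mathcal F$, and $a$ can be recovered from $R$ and $\mathcal F$. Whenever we randomize, the three series use auxiliary noises that are independent of one another and of the data. The definitions of $\Delta_X,\Delta_Y,\Delta_Z$ are unchanged.

**Theorem 4.** *Let $X_t$ be integer-valued with $H(X_0)<\infty$, and let $U_t$ be its transform (3) given $(X_{<t},Z)$. Then $U$ is a uniform noise independent of $Z$, and $\Delta_X=0$. If all three series are of this kind and are transformed in this way, then $\bar I(X;Y\mid Z)=\bar I(U;V\mid W)$. Under Condition 2, $H_0$ is then equivalent to mutual independence of $U,V,W$.*

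### 3.3 A lossless transformation

The continuous and discrete transformations can be combined to remove the loss. For $\delta>0$, write $X_t=\delta D_t+T_t$ with $D_t\in\mathbb Z$ and $T_t\in[0,\delta)$. Define $U_t^*=(U^*_{t,1},U^*_{t,2})$ in two steps.

1. Set $U^*_{t,1}=F(T_t\mid X_{<t},Z)$.
2. Let $U^*_{t,2}$ be the transform (3) of $D_t$ given $(T_t,X_{<t},Z)$.

Both steps use only the conditional density of $X_t$ that underlies (1).

*Condition 4.* We have $E\log(1+|X_0|)<\infty$, and $X_0$ has a conditional density $f(\cdot\mid x,z)$ given its past $x=(x_1,x_2,\dots)$ and $Z=z$. There are constants $K_j\ge0$ with $\delta\sum_{j\ge0}K_j<1$ such that each function $f(\cdot\mid x,z)$ has variation at most $K_0$, and
$$\tfrac12\int|f(y\mid x,z)-f(y\mid x',z)|\,dy\le\sum_{j\ge1}K_j|x_j-x_j'|$$
whenever $\lfloor x_j/\delta\rfloor=\lfloor x'_j/\delta\rfloor$ for all $j$.

**Theorem 5.** *Under Condition 4, the $U_t^*$ are independent and uniform on the unit square, $U^*\perp Z$, and $\bar H(X\mid U^*,Z)=0$. If all three series satisfy Condition 4 and are transformed in this way, then*
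$$\bar I(X;Y\mid Z)=\bar I(U^*;V^*\mid W^*).$$
*Under Condition 2, $H_0$ is then equivalent to mutual independence of $U^*,V^*,W^*$, and the test of Section 2.1 applied to them is consistent against every ergodic alternative.*

For $X_t=m(X_{t-1})+\varepsilon_t$ with $N(0,\sigma^2)$ errors and $m$ Lipschitz with constant $\ell$, any $\delta<\sigma\sqrt{2\pi}/(2+\ell)$ meets the requirement on $\delta$, however large the Lyapunov exponent is.

## 4 Examples

### 4.1 Conditional independence test

The following models can be analysed exactly. In M2 and M3, $Z$ is an independent uniform noise.

M2: $\quad X_t=\{X_{t-1}\}+\varepsilon_t$, with normal errors.

This is a form of Tsirelson's equation (Yor, 1992). The variable $\{X_0\}$ is independent of all the errors, so $X$ is not a function of $U$. Given $U$, however, every $X_t$ is a rotation of $\{X_0\}$ plus a constant. Quantizing $X_1,\dots,X_n$ into $l$ intervals therefore produces at most $nl+1$ possible words, and $\Delta_X=0$. So the criterion of Theorem 1 is strictly weaker than representability by innovations.

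M3: $\quad X_t=b\sin(2\pi lX_{t-1})+\varepsilon_t$, where $l$ is a positive integer and $\varepsilon_t$ is the sum of a $U(0,1)$ variable and an independent normal one.

Here $\{X_t\}$ is uniform given the past, so the chain is 1-dependent. Since $\int_0^1\log|\cos2\pi x|\,dx=-\log2$, Theorem 2 gives
$$\Delta_X=\max\{\log(\pi l|b|),0\}.$$
With $b=l^{-1/2}$ and $l\to\infty$, the series approaches its independent errors uniformly, while the loss tends to infinity. Weak serial dependence gives no protection.

M4: $\quad Z$ follows the equation for $X$ in M1, with bits $B_t=\lfloor2\{Z_t\}\rfloor$, and $X_t=S_t+\eta_t$, $Y_t=(S_t\oplus B_t)+\eta'_t$.

Here the $S_t$ are independent fair bits, $\oplus$ is addition modulo 2, and all errors are independent $N(0,\sigma^2)$ variables. Each of $X$ and $Y$ is an i.i.d. sequence independent of $Z$. By Section 6.1, $B$ consists of fair bits independent of $W$, so $U,V,W$ are mutually independent. Yet $\mathrm{corr}(X_t,Y_t\mid Z)=\pm1/(1+4\sigma^2)$. The whole loss comes from transforming the conditioning series.

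### 4.2 Application to causal discovery

The erased dependence can come from an ordinary causal mechanism. In this subsection there is no conditioning series.

**Proposition 2.** *Suppose Condition 1 and $0\le c<\Delta_X$. There is a series $Y_t=g(X_{\le t},\xi_t)$, with $\xi$ a uniform noise independent of $X$, such that $Y$ is a uniform noise independent of $U$ and $\bar I(X;Y)>c$.*

Here $X$ drives $Y$, with no feedback or confounding. Nevertheless, the output of any algorithm that sees only the innovations has the same distribution as when the edge is absent.

## 5 Discussions

For stationary series, the reduction from conditional to mutual independence can erase exactly $\Delta$ units of information per time step. The loss belongs to the transformation, since reordering the coordinates or treating the fractional part first can remove it.

We have treated the conditional distributions as known. The negative results are therefore not caused by estimation or misspecification. The positive results establish the equivalence and the consistency of the oracle test, but we have not derived null limits for estimated transformations. Theorem 2 is confined to finite-order models, whereas Theorems 1, 4 and 5 allow infinite memory.

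## 6 Technical Proofs

### 6.1 Proof of Proposition 1

Given $(X_{<t},Z)$, the variable $U_t$ is uniform and all earlier $U_s$ are known. Hence $U$ is a uniform noise independent of $Z$. The arguments for $V$ and $W$ are the same. Under $H_0$ we also have $U\perp V\mid Z$, so $U,V,Z$ are mutually independent, and so are $U,V,W$.

In M1, the stationary law of $X_t$ is that of a $U(0,1)$ variable plus an independent error. Thus $\{X_t\}$ is uniform, also given $\varepsilon_{>t}$. Its leading digit $B_t$ is a fair bit independent of the uniform variable $\{2X_t\}$. Hence, given $\varepsilon_{>t}$, the variable $\{X_{t+1}\}$ is uniform and independent of $B_t$. By induction, $B_t,B_{t+1},\dots$ are independent fair bits given $\varepsilon_{>t}$. Letting $t\to-\infty$ gives $B\perp\varepsilon$.

So $Y$ is i.i.d. and independent of $\varepsilon$. Since $U_t$ is a function of $\varepsilon_t$ and $V_t$ is a function of $Y_t$, mutual independence follows. As $\sigma\to0$, the correlation tends to that between a uniform variable and its leading digit, which is $\sqrt3/2$. ∎

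### 6.2 Proof of Theorem 1

We first collect the standard rules. Let $A^{(j)}$ denote increasing finite quantizations of the values of $A$ that together generate $A$.

**Lemma 1.** *Let $a,b$ be codings.*

*(i) $n^{-1}H(a_{1:n}\mid B_{1:n},C)\to\bar H(a\mid B,C)$. Consequently, $\bar H(a,b\mid C)=\bar H(b\mid C)+\bar H(a\mid b,C)$.*

*(ii) $\bar H(A\mid C)=\lim_j\bar H(A^{(j)}\mid C)$. If $A$ is a function of $(b,C)$, then $\bar H(A\mid C)\le\bar H(b\mid C)$.*

*(iii) $\bar I(A;B\mid C)$ is symmetric in $A,B$, increases with $\sigma(B,C)$, is at most $\bar H(A\mid C)$, and vanishes if $A\perp B\mid C$. Also,*
$$\bar I(A;B,B'\mid C)=\bar I(A;B\mid C)+\bar I(A;B'\mid B,C).$$

*Proof.* The quantity in (i) is the average over $1\le t\le n$ of $H(a_0\mid a_{1-t:-1},B_{1-t:n-t},C)$. Martingale convergence gives its limit, and the chain rule gives the addition formula.

Martingale convergence also gives $\bar H(a\mid B^{(j)},C)\downarrow\bar H(a\mid B,C)$. Both claims in (ii) now follow from $\bar H(a\mid C)\le\bar H(b\mid C)+\bar H(a\mid b,C)$, with $b=A^{(j)}$ for the first.

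For (iii), put $J(a;B)=\bar H(a\mid C)-\bar H(a\mid B,C)$. By (i), $J(a;b)=J(b;a)$. Hence $J(a;B)=\sup_bJ(a;b)=\sup_bJ(b;a)$, over the codings of $B$. This proves symmetry and shows that $J(a;B)$ increases when $a$ is refined. The chain rule holds for each $a$, and passes to the supremum along refinements. The other claims are immediate. ∎

**Lemma 2.** *For jointly stationary $A,C$, there is, on an enlarged space, a jointly stationary uniform noise $R$ with $R\perp C$ and $\bar H(A\mid R,C)=0$. In particular, $\bar I(A;R\mid C)=\bar H(A\mid C)$.*

*Proof.* Let $a_t^j=1(A_t\in E_j)$, where $E_1,E_2,\dots$ generate the Borel sets. Let $R^j_t$ be the transform (3) of $a^j_t$ given
$$\mathcal F_t^j=\sigma(a^j_{<t},a^1,\dots,a^{j-1},C),$$
using independent randomizers. Order the pairs $(j,t)$ lexicographically. Given $\mathcal F^j_t$ and all other randomizers, $R_t^j$ is uniform and its predecessors are known. So the $R_t^j$ are independent uniform variables, jointly independent of $C$.

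Since $a_t^j$ is determined by $R_t^j$ and $\mathcal F_t^j$, we have $\bar H(a^j\mid a^1,\dots,a^{j-1},R,C)=0$. Parts (i) and (ii) of Lemma 1 give $\bar H(A\mid R,C)=0$. Finally, interlace the binary digits of $(R_t^j)_j$ into a single uniform variable $R_t$. ∎

*Part (1).* We allow the randomized transformations of Section 3. In all cases,
$$V\perp X\mid(Y,Z),\qquad U\perp V\mid(X,Z),\qquad W\perp(U,V)\mid Z,\qquad U\perp(Z,W).$$
Lemma 1(iii) therefore gives
$$\begin{aligned}
\bar I(X;Y\mid Z)&=\bar I(X;Y,V\mid Z)=\bar I(X;V\mid Z)+\bar I(Y;X\mid V,Z),\\
\bar I(X;V\mid Z)&=\bar I(X,U;V\mid Z)=\bar I(U;V\mid Z)+\bar I(X;V\mid U,Z),\\
\bar I(U;V\mid Z)&=\bar I(U;V,Z\mid W)=\bar I(U;V\mid W)+\bar I(Z;U\mid V,W).
\end{aligned}$$
Thus
$$\bar I(X;Y\mid Z)=\bar I(U;V\mid W)+\bar I(X;V\mid U,Z)+\bar I(Y;X\mid V,Z)+\bar I(Z;U\mid V,W).\tag{4}$$
The last three terms are nonnegative and at most $\Delta_X$, $\Delta_Y$ and $\Delta_Z$, respectively.

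*Part (2).* Apply Lemma 2 to $(A,C)=(X,(U,Z))$, $(Y,(V,Z))$ and $(Z,W)$, obtaining $R^X,R^Y,R^Z$. Let $\kappa_X$, $\kappa_Y$ and $\kappa_Z$ be the conditional laws of $X$ given $(U,Z,R^X)$, of $Y$ given $(V,Z,R^Y)$, and of $Z$ given $(W,R^Z)$. By uniqueness of conditional laws, they commute with the shift almost surely.

Now start afresh with independent uniform noises $U,V,W$. Split the binary digits of each $U_t$ into odd and even positions. This gives independent uniform noises $U',U''$. Define $V',V''$ likewise, and let $R=U''\oplus V''$ be the digitwise sum modulo 2. Draw successively, with fresh randomness,
$$Z\sim\kappa_Z(\cdot\mid W,R),\qquad X\sim\kappa_X(\cdot\mid U,Z,V'),\qquad Y\sim\kappa_Y(\cdot\mid V,Z,U').$$

The noises $U',U'',V',R,W$ are independent. Hence $(Z,W,R)$ has the law of the original $(Z,W,R^Z)$, and $U,Z,V'$ are mutually independent. It follows that $(X,U,Z,V')$ has the law of the original $(X,U,Z,R^X)$. The same holds for $(Y,V,Z,U')$. The new law is therefore stationary and has the prescribed margins, and $U,V,W$ are its transforms (1).

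It remains to evaluate (4). Its first term is zero. By Lemma 2, and since $U'$ is a function of $(X,Z)$,
$$\bar I(X;V\mid U,Z)\ge\bar I(X;V'\mid U,Z)=\Delta_X,\qquad \bar I(Y;X\mid V,Z)\ge\bar I(Y;U'\mid V,Z)=\Delta_Y .$$
For a coding $a$ of $Z$, we have $\bar H(a\mid V,W)=\bar H(a\mid W)$ because $V\perp Z$. Also $\bar H(a\mid U,V,W)\le\bar H(a\mid R,W)=0$. So the last term of (4) is $\Delta_Z$. With part (1), this gives $\bar I(X;Y\mid Z)=\Delta$.

*Part (3).* If $\Delta>0$, the law in part (2) violates $H_0$. Suppose that $\Delta=0$ and that $U,V,W$ are mutually independent. Part (1) gives $\bar I(X;Y\mid Z)=0$. For any finite quantization $a_t$ of $X_t$ and any $n$,
$$H(a_{1:n}\mid a_{\le0},Z)=n\bar H(a\mid Z)=n\bar H(a\mid Y,Z)=H(a_{1:n}\mid a_{\le0},Y,Z).$$
Thus $a_{>0}\perp Y\mid(a_{\le0},Z)$. Shifting this relation gives, for $m>l$,
$$H(a_{-l:l}\mid a_{\le-m},Z)=H(a_{-l:l}\mid a_{\le-m},Y,Z)\le H(a_{-l:l}\mid Y,Z).$$
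By Condition 2 and reverse martingale convergence, the left side tends to $H(a_{-l:l}\mid Z)$ as $m\to\infty$. Hence $a_{-l:l}\perp Y\mid Z$ for all $a$ and $l$, which is $H_0$. This argument also covers randomized transformations. ∎

### 6.3 Proof of Corollary 1

Under an ergodic law, the empirical distribution of the windows of length $m$ converges weakly almost surely. Hence $\hat\rho\to\sum_m2^{-m}\rho_m$. In particular, the critical values tend to zero. If $\Delta=0$, Theorem 1(3) shows that the limit is positive under every alternative.

If $\Delta>0$, decompose the law in Theorem 1(2) into ergodic components. The margins and the law of $(U,V,W)$ are ergodic, so almost every component shares them. The margins determine at most one law satisfying $H_0$, and the mixture violates $H_0$. Hence a set of components of positive measure violates $H_0$. ∎

### 6.4 Proof of Theorem 2

Every entropy and information in this proof is conditional on $Z$. We write $h$ for differential entropy, $c=\frac12\log(2\pi e)$ and $\Lambda=\sum_i\max(\lambda_i,0)$. The symbols $\zeta,\zeta_1,\zeta_2,\dots$ denote independent standard normal vectors. Constants $C$ depend only on $k$, $\beta$ and the bounds on $\Phi$.

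We use two standard facts. First, $h(A\mid B)\le-E\log q(A\mid B)$ for every conditional density $q$. Second, if $A$ has a finite $\gamma$th moment and finite $h(A)$, then
$$h(A)\le h(A+s\zeta)\to h(A)\qquad(s\to0).\tag{5}$$
The limit follows from lower semicontinuity of relative entropy, taken with respect to the density proportional to $\exp(-\sum_i|a_i|^\gamma)$.

*Step 1: the Jacobian.* The density $f_t$ is bounded, and $\bar h=-E\log f_0<\infty$ by the moment condition. So $\log f_0$ and $\log^+\|A_0\|$ are integrable. Put
$$N=n+k,\qquad x=X_{1-k:n},\qquad x^0=X_{1-k:0},\qquad u=U_{1:n}=\Psi(x).$$
Then $h(x)=h(x^0)+n\bar h$ is finite, and $u\perp(x^0,Z)$.

Let $L(y)$ be the $n\times N$ Jacobian of $\Psi$ at $y$, and let $L=L(x)$. Each row and column has at most $k+1$ nonzero entries, so $\|L(y)\|\le C$. Write $L=(L_0,L_1)$, where $L_1$ is triangular with diagonal $f_1,\dots,f_n$, and put $M=-L_1^{-1}L_0$. Then
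$$\tfrac12E\log\det LL^\top=G_n-n\bar h,\qquad G_n=\tfrac12E\log\det(I+M^\top M)\ge0 .\tag{6}$$

We claim that $G_n/n\to\Lambda$. Let $P_t=A_t\cdots A_1$ and $P_0=I$. Since $M$ maps initial values to solutions of (2), for $n\ge k$ we have
$$I+P_n^\top P_n\preceq I+M^\top M\preceq\sum_{t=0}^nP_t^\top P_t .$$
By the multiplicative ergodic theorem (Ruelle, 1979), the exponents exist, and almost surely there is an orthonormal basis $(e_i)$ with $t^{-1}\log|P_te_i|\to\lambda_i$. Use the singular values on the left, and Hadamard's inequality in this basis on the right. This gives $(2n)^{-1}\log\det(I+M^\top M)\to\Lambda$ almost surely. These variables lie between $0$ and $kn^{-1}\{\log(n+1)+\sum_{t=1}^n\log^+\|A_t\|\}$, so they are uniformly integrable. The claim follows.

*Step 2: $\Delta_X\le\Lambda$.* Let $X^s$ be $X$ plus independent $N(0,s^2)$ errors. Put $y=X^s_{1-k:n}=x+s\zeta$ and $y^0=X^s_{1-k:0}$, and define
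$$d_n(s)=h(X^s_{1:n}\mid y^0,u)-n(c+\log s)=h(y)-h(y^0)+h(u\mid y)-n(c+\log s).$$
The second equality uses $h(u)=0$ and $u\perp(y^0,Z)$.

Let $a_t$ quantize $X_t$ into finitely many intervals. Apply the chain rule over $l$ blocks of length $n$, and drop conditioning variables. This gives
$$H(a_{1:ln}\mid U)\le ln\,H(a_0\mid X_0^s)+I(X;X^s_{1-k:ln}\mid U)\le ln\,H(a_0\mid X_0^s)+I(x^0;y^0)+l\,d_n(s).$$
By Fano's inequality, $H(a_0\mid X^s_0)\to0$ as $s\to0$. Letting $l\to\infty$ and using Lemma 1(ii), we obtain $\Delta_X\le n^{-1}\limsup_{s\to0}d_n(s)$.

Fix $n$, and put $r=s^{\beta/2}$ and $S=r^2I+L(y)L(y)^\top$. Bound $h(u\mid y)$ using the normal density with mean $\Psi(y)$ and covariance $s^2S$. We have $u-\Psi(y)=-sL(y)\zeta+e$, where $E|e|^2\le CNs^2r^4$. Thus $s^{-1}S^{-1/2}e\to0$ in $L^2$. The variable $|S^{-1/2}L(y)\zeta|^2$ is at most $|\zeta|^2$. It converges to $|(LL^\top)^{-1/2}L\zeta|^2$, which has mean $n$. Since $\log\det S$ is bounded above, Fatou's lemma and (6) give
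$$\limsup_{s\to0}\{h(u\mid y)-n(c+\log s)\}\le G_n-n\bar h .$$
By (5), $h(y)-h(y^0)\to n\bar h$. Therefore $\Delta_X\le G_n/n\to\Lambda$.

*Step 3: a bound uniform in $n$.* Let $\tau_1,\dots,\tau_N$ be the singular values of $L$, padded with $k$ zeros. For $0<s<1$, put $r=s^{\beta/2}$ and
$$O_s=(y,y')=(x+s\zeta_1,\ x+s\zeta_2),\qquad u^\sigma=u+\sigma\zeta_3 .$$
We show that, for $0<\sigma\le sr$ and $b\ge0$,
$$h(x+b\zeta_4\mid O_s,u^\sigma)\le N(c+Cr)+\frac12E\sum_{i=1}^N\log\Big(b^2+\frac{s^2r^2}{r^2+\tau_i^2}\Big).\tag{7}$$

Put $\hat L=L(y)$ and $\Gamma=(r^2I+\hat L^\top\hat L)^{-1}$, and estimate $x$ by
$$\hat x=y'+\Gamma\hat L^\top\{u^\sigma-\Psi(y')\}.$$
The band structure and Hölder continuity give $\Psi(x)-\Psi(y')=-s\hat L\zeta_2+e$, with $E|e|^2\le CNs^2r^4$. Hence
$$\hat x-x=\Gamma(sr^2\zeta_2+\sigma\hat L^\top\zeta_3)+\Gamma\hat L^\top e .$$
Given $(x,y,Z)$, the first term is centered normal with covariance at most $s^2r^2\Gamma$. Let $\Sigma=s^2r^2\Gamma+b^2I$. Then $\|\Sigma^{-1/2}\Gamma\hat L^\top\|\le(sr)^{-1}$, and so
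$$E|\Sigma^{-1/2}(x+b\zeta_4-\hat x)|^2\le N(1+Cr).$$

The normal density with mean $\hat x$ and covariance $\Sigma$ now gives (7) with the singular values $\hat\tau_i$ of $\hat L$ in place of $\tau_i$. Each summand is a $(1/r)$-Lipschitz function of the singular value. The inequality $\sum_i(\hat\tau_i-\tau_i)^2\le\|\hat L-L\|_F^2$ of Mirsky (1960) gives $E\sum_i|\hat\tau_i-\tau_i|\le CNs^\beta=CNr^2$. This proves (7).

*Step 4: $\Delta_X\ge\Lambda$.* Define $r_j=s_j^{\beta/2}$ and $s_{j+1}=s_jr_j^{1/2}$, so that $r_{j+1}=r_j^{1+\beta/4}$. Take $s_0$ small enough that $r_0\le1/2$ and $r_{j+1}\le r_j/2$. Let $O_j=O_{s_j}$, with independent errors for different $j$. Fix $J$ and put $\sigma=s_Jr_J$. Then
$$h(x\mid O_0,u^\sigma)\le\sum_{j<J}I(x;O_{j+1}\mid O_j,u^\sigma)+h(x\mid O_J,u^\sigma).$$

The two components of $O_{j+1}$ are independent given $x$, so together they carry at most twice the information of one. Using (7) with $b=s_{j+1}$,
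$$I(x;O_{j+1}\mid O_j,u^\sigma)\le CNr_j+E\sum_ig_j(\tau_i),\qquad g_j(\tau)=\log\Big(1+\frac{r_j}{r_j^2+\tau^2}\Big).$$
Using (7) with $b=0$, together with (6),
$$h(x\mid O_J,u^\sigma)\le N(c+\log\sigma+Cr_J)-k\log r_J-G_n+n\bar h .$$
On the other hand, let $\epsilon(\sigma)=h(U_0+\sigma\zeta)$, which tends to zero by (5). Then
$$h(x\mid u^\sigma)=h(x^0)+n\{\bar h+c+\log\sigma-\epsilon(\sigma)\}.$$
Let $\nu_n$ be the expected empirical distribution of the $\tau_i$. Subtracting gives
$$I(x;O_0\mid u^\sigma)\ge G_n-n\epsilon(\sigma)-CNr_0-N\int\sum_{j<J}g_j\,d\nu_n-O(1),\tag{8}$$
where the last term does not depend on $n$.

We next bound the left side of (8) from above. Let $a_t=\lfloor X_t/\delta\rfloor$, which has finite entropy. The capacity bound for Gaussian channels gives $I(x;O_0\mid a_{1-k:n},u^\sigma)\le N\delta^2/s_0^2$. So, for any $m\le n$,
$$I(x;O_0\mid u^\sigma)\le\frac nmH(a_{1:m}\mid u^\sigma_{1:m})+(k+m)H(a_0)+\frac{N\delta^2}{s_0^2}.\tag{9}$$
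Any dyadic quantization of $U_{1:m}$ can be read from $u^\sigma_{1:m}$ with error probability tending to zero as $\sigma\to0$. Fano's inequality and martingale convergence give
$$\limsup_{\sigma\to0}H(a_{1:m}\mid u^\sigma_{1:m})\le H(a_{1:m}\mid U_{1:m}).$$
By Lemma 1(i), $m^{-1}$ times the right side tends to a limit that is at most $\Delta_X$.

Choose a subsequence along which $\nu_n\to\nu$ weakly on $[0,C]$. Combine (8) and (9), and divide by $n$. Let $n\to\infty$ along the subsequence, then $J\to\infty$, then $m\to\infty$, and then $\delta\to0$. We obtain
$$\Delta_X\ge\Lambda-Cr_0-\int\sum_{j\ge0}g_j\,d\nu .\tag{10}$$

By (6), $\int\log(t+\tau)\,\nu(d\tau)\ge-\bar h$ for every $t>0$. Hence $\int|\log\tau|\,d\nu<\infty$. Moreover,
$$g_j(\tau)\le\min\{2\log(1/r_j),\ r_j/\tau^2\}.$$
The terms with $r_j\le\tau^2$ sum to at most 2. The others sum to at most $C|\log\tau|$, because $\log(1/r_j)$ grows geometrically. Finally, $\sum_jg_j(\tau)\le2r_0/\tau^2\to0$ as $s_0\to0$, for every $\tau>0$. Dominated convergence in (10) gives $\Delta_X\ge\Lambda$. ∎

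### 6.5 Proof of Theorem 3

Interlacing digits identifies a uniform point of a cube with a uniform variable, so the proof of Theorem 1 is unchanged. In the proof of Theorem 2, replace $n$ and $k$ by $np$ and $kp$ wherever they count dimensions. The Jacobian remains banded. The matrix $\partial_0\Phi_t$ is triangular, and its determinant is the conditional density $f_t$, so (6) still holds. Cramer's rule gives the integrability of $\log^+\|A_t\|$. Nothing else uses $p=1$.

For the example, let $Z$ be an independent uniform noise and let $X_t=(S_t,T_t)$. Put $\bar S_t=G(S_t)$ and $\bar T_t=G(T_t)$, with $G$ the standard normal distribution function. For a positive integer $l$, let $(\bar S_t,\bar T_t)$ have the conditional density
$$c_t(a,b)=1+\vartheta_t(1-2a)(1-2b),\qquad \vartheta_t=\tfrac12\sin(2\pi l\bar S_{t-1}).$$
Since $1/2\le c_t\le3/2$, Doeblin's condition holds. Both Rosenblatt maps have bounded first and second derivatives. Hence Conditions 1–3 hold.

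If $S$ comes first, then $U_{t,1}=\bar S_t$, and $X_t$ is a function of $(U_{t-1},U_t)$. So $\Delta_X=0$. If $T$ comes first, then
$$U_t=\big(\bar T_t,\ \bar S_t+\vartheta_t(1-2\bar T_t)\bar S_t(1-\bar S_t)\big).$$
The only nonzero entry of $A_t$ is now $\partial S_t/\partial S_{t-1}$, whose modulus is
$$\pi l\,|\cos(2\pi l\bar S_{t-1})|\ \frac{|1-2\bar T_t|\,\bar S_t(1-\bar S_t)}{c_t(\bar S_t,\bar T_t)}\ \frac{G'(S_{t-1})}{G'(S_t)} .$$
The variables $\bar S_t$ and $\bar T_t$ are uniform, so the mean of its logarithm is $\log l+O(1)$. By Theorem 2, $\Delta_X\to\infty$ as $l\to\infty$. ∎

### 6.6 Proof of Theorem 4

Given $(X_{<t},Z)$ and the earlier randomizers, $U_t$ is uniform. So $U$ is a uniform noise independent of $Z$. The variable $X_0$ is determined by $(X_{<0},U_0,Z)$. By Lemma 1(ii),
$$\Delta_X\le H(X_0\mid X_{<0},U,Z)=0 .$$
The same argument gives $\Delta_Y=\Delta_Z=0$. As in Section 6.1, $H_0$ implies mutual independence. The remaining claims follow from (4) and the proof of Theorem 1(3). ∎

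### 6.7 Proof of Theorem 5

Given $(X_{<t},Z)$ and the earlier randomizers, $U_t^*$ is uniform on the square. This proves the distributional claims.

The conditional density of $T_t$ on $[0,\delta)$ is $g(y\mid x,z)=\sum_{l\in\mathbb Z}f(y+l\delta\mid x,z)$. Comparing this Riemann sum with $\int f=1$ gives $g\ge(1-\delta K_0)/\delta$. Let $Q(\cdot\mid x,z)$ be the corresponding quantile function. Reduction modulo $\delta$ does not increase total variation distance. So, for pasts $x,x'$ in the same cells of width $\delta$,
$$|Q(u\mid x,z)-Q(u\mid x',z)|\le\varrho\,\sup_j|x_j-x'_j|,\qquad \varrho=\frac{\delta\sum_{j\ge1}K_j}{1-\delta K_0}<1 .$$

Now fix $D_{<0}$, $U^*$ and $Z$. The sequence $T_{\le0}$ solves
$$T_t=Q\big(U^*_{t,1}\,\big|\,(\delta D_{t-j}+T_{t-j})_{j\ge1},\ \theta^tZ\big),\qquad t\le0 .$$
The right side is a contraction in the supremum norm on sequences with values in $[0,\delta)$. Its iterates from the zero sequence therefore converge to $T_{\le0}$. Hence $T_0$ and $X_{<0}$ are measurable functions of $(D_{<0},U^*,Z)$. Inverting (3) then recovers $D_0$, so $\bar H(D\mid U^*,Z)=0$.

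The logarithmic moment gives $H(D_0)<\infty$, and we have shown that $X$ is a function of $(D,U^*,Z)$. Lemma 1(ii) gives $\bar H(X\mid U^*,Z)=0$. The information identity and the equivalence follow as in Section 6.6. Adjoining independent i.i.d. randomizers preserves ergodicity, so consistency follows as in Section 6.3. ∎

### 6.8 Proof of Proposition 2

By Lemma 1(ii), choose a finite quantization $a_t$ of $X_t$ with $\bar H(a\mid U)>c$. Let $Y_t$ be the transform (3) of $a_t$ given $(a_{<t},U)$. Then $Y$ is a uniform noise independent of $U$.

Since $U_{>t}\perp X_{\le t}$, the conditional law used in (3) depends only on $(a_{<t},U_{\le t})$. Hence $Y_t$ is a function of $(X_{\le t},\xi_t)$. Finally, $\bar H(a\mid Y,U)=0$, so
$$\bar I(X;Y)=\bar I(U;Y)+\bar I(X;Y\mid U)\ge\bar H(a\mid U)>c .\qquad∎$$
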